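# Ridgelet and Curvelet Denoising at Every Count Level by a Convex Multiscale Likelihood

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider an image of $n$ independent Poisson counts whose intensity has a compressible square root in a ridgelet, curvelet or wave atom frame. The frames are periodic Parseval frames with smooth frequency windows. For each fixed $p\in(0,1]$, we construct an estimator from one convex program and prove a nonasymptotic oracle inequality in Hellinger loss. The estimator competes with every nonnegative approximation of the root intensity, a coefficient $c$ being charged $\min(|c|,|c|^p)$. It loses one logarithm in $n$ and in an upper bound on the total intensity. No lower bound on the intensity, contrast bound or local homogeneity is assumed. In particular, the estimator is minimax within a factor $O(\log n)$ simultaneously on the $\ell^r$ coefficient balls with $p\le r\le1$. For sums of nonnegative components represented in different frames, we prove an $\ell^1$ oracle inequality without incoherence conditions.

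**Index Terms**

Poisson intensity estimation, low counts, Hellinger loss, oracle inequality, ridgelets, curvelets, wave atoms.

## I. INTRODUCTION

Photon-limited images often contain bright structures next to almost empty regions. We observe independent counts $X_i\sim\mathcal P(\lambda_i)$ on an $N\times N$ grid, with $N=2^J\ge4$ and $n=N^2$. Write $\Lambda=(\lambda_i)$ and $a=\sqrt\Lambda$. The error of an estimate $\hat\Lambda$ is measured by the squared Hellinger loss $\|\sqrt{\hat\Lambda}-a\|^2$, where $\|\cdot\|$ is the unnormalized Euclidean norm.

An ideal variance stabilizing transform (VST) would return $a$ plus white Gaussian noise. Thresholding in a Parseval frame $(\psi_\gamma)$ with $M$ atoms would then have risk at most of order [2]

$$\log M\,\Big(1+\sum_\gamma\min\big(\langle a,\psi_\gamma\rangle^2,1\big)\Big).\tag{1}$$

This is $O(k\log M)$ when $\sum_\gamma|\langle a,\psi_\gamma\rangle|^r\le k$, with $k\ge1$ and $r\le2$. We ask whether a tractable estimator can obtain such guarantees from the actual counts, using ridgelets or curvelets, however faint or contrasted the image is.

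### Literature overview

Earlier work falls into five groups. **1) Variance stabilization:** The Anscombe [3] and Haar–Fisz [4] transforms make the noise approximately Gaussian. Binning followed by a square root gives optimal wavelet rates for densities bounded away from zero [5]. Zhang, Fadili and Starck [1] stabilized the low-pass outputs of a filter bank, and so brought ridgelets and curvelets to Poisson denoising. Their distributional results assume a locally constant intensity tending to infinity, and give no risk bound. **2) Data-driven thresholds:** Oracle inequalities hold for wavelet thresholding in $L^2$ loss [6]. Converting such a bound to Hellinger loss at the same rate requires a lower bound on the intensity. **3) Convex regularization:** Proximal algorithms can handle Poisson data with curvelet penalties [7]. The Lasso bounds of [8] concern a positive intensity with sparse logarithm, and their fast rates use conditions of restricted eigenvalue type. **4) Recursive partitions:** Penalized likelihood over partitions is computable and has Hellinger guarantees [9], [10]. It relies on disjoint cells, whereas many ridgelets or curvelets cross at each pixel. **5) Model selection by tests:** Birgé's theorem [11, Theorem 1], applied to the spans of subsets of atoms, gives (1) for every intensity. This is the closest result in scope, but its estimator compares exponentially many candidates.

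We know of no earlier polynomial-time ridgelet or curvelet estimator with near-minimax Hellinger risk uniformly over count levels and contrasts.

### This paper

We give such an estimator for $\ell^r$ sparsity with any $0<r\le1$. From [1] we take the idea of applying a scale-dependent nonlinearity after a nonnegative low-pass filter. Here the filter acts on the unknown root intensity, inside the likelihood. We cut the logarithm into concave layers, one for each octave of brightness, and evaluate each layer at the resolution that this brightness can support. The criterion remains convex, and needs no pilot estimate of the bright and dark regions.

The conclusion of [1] asks for a stabilization better matched to curvelets, for extensions to fast curvelets and wave atoms, and for the joint use of several transforms. Our results address these three aims with a new estimator.

Section II introduces the layers. Section III gives the estimator and its oracle inequality under four deterministic conditions on the frame. Section IV establishes these conditions for ridgelets, curvelets and wave atoms. Section V combines transforms, and Section VI discusses the scope of the results. Proofs are in the appendix.

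## II. A LAYERED POISSON LIKELIHOOD

### A. Heuristics

Half the negative log-likelihood of a root intensity $f$ is, up to a constant,

$$\tfrac12\|f\|^2-\sum_iX_i\log f_i.\tag{2}$$

At $f=a>0$, its derivative along a unit atom $\psi$ has variance one. The variance is therefore already stable. The difficulty is that a single photon at $i$ changes this derivative by $\psi(i)/a_i$, which can be arbitrarily large.

A photon in a region of brightness $A$ should thus influence only atoms of amplitude at most about $A$. A low-pass filter attenuates the other atoms, but the appropriate filter depends on the unknown brightness. Splitting the logarithm lets the criterion make this choice itself.

### B. Definition of the layers

Given $L\ge1$, put $A_j=2^{-j}\sqrt L$ for $0\le j\le J$. Define $g_j:\mathbb R\to\mathbb R$ by $g_j(0)=0$ and

$$g_0'(u)=\frac1{\max(u,A_0)},\qquad g_j'(u)=\frac1{\max(u,A_j)}-\frac1{\max(u,2A_j)}\quad(j\ge1).$$

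Each $g_j$ is concave, nondecreasing and continuously differentiable, and

$$\sum_{j=0}^Jg_j'(u)=\frac1{\max(u,A_J)},\qquad u\,g_j'(u)\le1.\tag{3}$$

For $j\ge1$, the derivative $g_j'$ is at most $1/(2A_j)$, is $A_j^{-2}$-Lipschitz, and vanishes on $[2A_j,\infty)$.

## III. DENOISING IN A PARSEVAL FRAME

### A. General setting

Let $(\psi_\gamma)$ be a Parseval frame of $\mathbb R^n$ with $M$ atoms, and let $Wf=(\langle f,\psi_\gamma\rangle)_\gamma$. Fix $p\in(0,1]$, an integer $D\ge1$, and powers of two $1=w_0\le w_1\le\dots\le w_J\le N$.

The dyadic squares of side $w_j$ are called $j$-cells. Let $P_j$ average an image over each $j$-cell. Let $\Pi_j$ be the orthogonal projection onto the images that are polynomials of degree less than $D$ on each $j$-cell. With all operations taken pixelwise, define

$$\varepsilon_j(f)=|f-\Pi_jf|+\big(P_j|f-\Pi_jf|^{3/2}\big)^{2/3},\qquad m_{\gamma,j}=\min\big(1,2^j\varepsilon_j(\psi_\gamma)\big)^p.$$

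At each pixel, $\varepsilon_j$ is a seminorm. The mask $m_{\gamma,j}$ marks where the $j$-cells fail to resolve $\psi_\gamma$. Note that $P_0=I$ and $m_{\gamma,0}=0$.

**Definition 1 (Regular frame)** *With these choices, the frame is regular with constant $\kappa\ge1$ if, for all $\gamma$ and $l$,*

$$\text{(R1)}\ \ \sum_j2^j\|P_j\psi_\gamma\|_\infty\le\kappa,\qquad\text{(R2)}\ \ \sum_j2^{-j}\|\psi_\gamma-P_j\psi_\gamma\|_1\le\kappa,$$

$$\text{(R3)}\ \ \sum_j4^{-j}\|m_{\gamma,j}\|_1\le\kappa,\qquad\text{(R4)}\ \ \sum_{j\le l,\ w_j>1}2^{l-j}\frac{w_j}{w_l}\le\kappa.$$

These conditions concern one atom at a time. They place no bound on the overlap between atoms.

### B. The estimator

For $f\in\mathbb R^n$ and $s\in[0,\infty)^M$, set

$$u_j(f,s)=P_jf+2A_j\sum_\gamma s_\gamma m_{\gamma,j}.$$

Let $(\hat f,\hat s)$ minimize

$$\tfrac12\|f\|^2-\sum_{j=0}^J\sum_iX_i\,g_j\big(u_j(f,s)(i)\big)+\tau\|Wf\|_1+\sigma\|s\|_1,\tag{4}$$

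and put $\hat\Lambda=\max(\hat f,0)^2$.

The variables $s_\gamma$ deal with thin bright features, which averaging can make appear dark. Raising $u_j$ to $2A_j$ switches layer $j$ off, so $s_\gamma$ can switch off the coarse layers along the atom $\psi_\gamma$.

For $\tau,\sigma>0$, the criterion is convex and coercive. It is strongly convex in $f$, so $\hat f$ is unique, and any point with objective within $1$ of the minimum satisfies $\|f-\hat f\|^2\le2$. The criterion and a subgradient can be evaluated in $O(JnM)$ operations, and (13) below bounds the minimizers. The ellipsoid method therefore reaches this accuracy in polynomial time.

### C. Oracle inequality

Write $\omega_p(c)=\min(|c|,|c|^p)$.

**Theorem 1 (Oracle inequality at every count level)** *There are constants $C_*,C$, depending only on $D$, with the following property. Let the frame be regular with constant $\kappa$. Given $T\ge0$, set*

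$$L=\log\big(M(1+T)^2\big),\qquad\tau=C_*\kappa^2\sqrt L,\qquad\sigma=C_*\kappa L.$$

*Then, for every $\Lambda\ge0$ with $\sum_i\lambda_i\le T$,*

$$\mathbb E\big\|\sqrt{\hat\Lambda}-\sqrt\Lambda\big\|^2\le C\kappa^4L\,\inf_{b\ge0}\Big\{1+\|\sqrt\Lambda-b\|^2+\sum_\gamma\omega_p\big(\langle b,\psi_\gamma\rangle\big)\Big\}.\tag{5}$$

The choice $b=\sqrt\Lambda$ is always allowed, and the intensity may vanish on any set. Only the image $b$ must be nonnegative: its coefficients may have either sign.

## IV. DENOISING BY RIDGELETS, CURVELETS AND WAVE ATOMS

### A. The transforms

Fix $\beta\in[1,2]$. The implied constants in the next definition are independent of $N$ and of the atom.

**Definition 2 (Frame of type $\beta$)** *A packet of wavelength $w\in[1,N]$ is the $N$-periodization, sampled on the grid, of a function*

$$\Psi(x)=V^{-1/2}e^{\mathrm i\xi_0\cdot(x-x_0)}\,\Phi\big(B^{-1}(x-x_0)\big),\qquad V=N^2(w/N)^\beta,$$

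*where:*

- *$B$ is a symmetric positive definite matrix whose eigenvalues satisfy $w\lesssim h_1\le h_2\lesssim N$ and $h_1h_2=V$;*
- *$|\xi_0|\lesssim1/w$, and $\Phi$ lies in a fixed bounded subset of the Schwartz space;*
- *$\widehat\Psi$ is supported in $\{|\xi|\asymp1/w\}\cap[-3\pi/2,3\pi/2]^2$.*

*A real Parseval frame has type $\beta$ if every nonconstant atom is a combination of at most four packets, with coefficients of modulus at most one.*

Such frames result from the wrapping construction of [12], applied to the following tilings of the dyadic frequency annuli. A tile has size of order $h_1^{-1}\times h_2^{-1}$.

| Transform | Tiles | $h_1$ | $h_2$ | $\beta$ |
|---|---|---|---|---|
| Ridgelets [13] | polar wedges | $w$ | $N$ | $1$ |
| Curvelets [14] | polar wedges | $w$ | $\sqrt{Nw}$ | $3/2$ |
| Wave atoms [15] | squares | $\sqrt{Nw}$ | $\sqrt{Nw}$ | $1$ |
| Wavelets | polar wedges | $w$ | $w$ | $2$ |

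We recall the construction. Take a smooth real $\chi$, supported in $[-3\pi/2,3\pi/2]^2$, with $\sum_{k\in\mathbb Z^2}\chi(\xi+2\pi k)^2=1$. Take real windows $U$, one per tile and uniformly smooth after rescaling, with $\sum U^2=1$ on $2\pi/N\le|\xi|\le3\pi$.

For each window, choose integers $n_1,n_2$ with $n_1n_2\asymp N^2/V$ such that the integer points $k$ with $U(2\pi k/N)\ne0$ are distinct modulo $n_1\mathbb Z\times n_2\mathbb Z$. This is achieved by a period of order $N/h_1$ along the axis closest to the tile's long side, and of order $N/h_2$ along the other axis. The atoms are the constant $1/N$ and the real and imaginary parts of

$$\frac1{N\sqrt{n_1n_2}}\sum_{k\in\mathbb Z^2}(\chi U)(2\pi k/N)\,e^{2\pi\mathrm ik\cdot(x-x_0)/N},\qquad x_0\in\tfrac N{n_1}\mathbb Z\times\tfrac N{n_2}\mathbb Z\pmod N.\tag{6}$$

Plancherel's identity gives the Parseval property, and Poisson summation shows that (6) is a packet. There are $O(N^2/w^2)$ atoms of wavelength at least $w$. In particular $M=O(n)$.

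### B. Regularity and minimax rates

Let $w_j$ be the largest power of two not exceeding $\max\big(1,N(2^j/N)^{2/\beta}\big)$.

**Theorem 2 (Regularity)** *Let $p\in(0,1]$ and $D=\lceil3/p\rceil$, or let $p=D=1$. With these cell sizes, a frame of type $\beta$ is regular with $\kappa\le C$ if $1\le\beta<2$, and with $\kappa\le C\log n$ if $\beta=2$. Here $C$ depends only on $p$, $\beta$ and the constants in Definition 2.*

Thus (5) holds with a single logarithm for ridgelets, curvelets and wave atoms, for every $p\in(0,1]$. To assess its sharpness, define

$$\mathcal B_r(k)=\Big\{\Lambda\ge0:\ \sum_\gamma|\langle\sqrt\Lambda,\psi_\gamma\rangle|^r\le k\Big\}.$$

**Corollary 1 (Adaptive near-minimaxity)** *Consider the ridgelet, curvelet or wave atom frame (6). Fix $p\in(0,1]$, and use (4) with $T=n^{2/p}$. For all $r\in[p,1]$ and $1\le k\le n$,*

$$c\,k\ \le\ \inf_{\tilde\Lambda}\sup_{\mathcal B_r(k)}\mathbb E\big\|\sqrt{\tilde\Lambda}-\sqrt\Lambda\big\|^2\ \le\ \sup_{\mathcal B_r(k)}\mathbb E\big\|\sqrt{\hat\Lambda}-\sqrt\Lambda\big\|^2\ \le\ C\,k\log n.$$

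*The infimum is over all estimators. The constants $c,C>0$ depend only on $p$ and the window construction.*

The estimator uses neither $r$ nor $k$. For orientation, $r=2/3$ is the critical exponent for the curvelet coefficients of continuum images with $C^2$ edges [14].

## V. DENOISING BY COMBINED TRANSFORMS

An image with points, lines and curves is naturally described by one component per transform, as in morphological component analysis [16]. Take $Q$ Parseval frames with analysis operators $W_\nu$, each with its own averages $P_j^{(\nu)}$ and masks. Let $M$ be the total number of atoms. In (4), replace

$$f\ \text{ by }\ \sum_\nu f_\nu,\qquad P_jf\ \text{ by }\ \sum_\nu P_j^{(\nu)}f_\nu,\qquad\|Wf\|_1\ \text{ by }\ \sum_\nu\|W_\nu f_\nu\|_1.$$

The program remains convex.

**Theorem 3 (Several transforms)** *Suppose that each frame is regular with constant $\kappa$ for $p=D=1$. Choose $L,\tau,\sigma$ as in Theorem 1. If $\sum_i\lambda_i\le T$, then*

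$$\mathbb E\big\|\sqrt{\hat\Lambda}-\sqrt\Lambda\big\|^2\le C_Q\,\kappa^2L\inf_{b_1,\dots,b_Q\ge0}\Big\{1+\Big\|\sqrt\Lambda-\sum_\nu b_\nu\Big\|^2+\sum_\nu\|W_\nu b_\nu\|_1\Big\},$$

*where $C_Q$ depends only on $Q$.*

By Theorem 2, this covers every combination of the four transforms in the table. We have $\kappa=O(\log n)$ if wavelets are included, and $\kappa=O(1)$ otherwise.

## VI. DISCUSSION AND CONCLUSION

On $\ell^r$ balls with $r\le1$, the bound $k\log n$ of Gaussian ridgelet and curvelet thresholding is attainable from Poisson counts in polynomial time. This remains true where the counts are too low for a Gaussian approximation. The results have the following limits:

- Inequality (5) does not recover all of (1), because $\omega_p(c)\ge\min(c^2,1)$. In particular, we do not obtain the rates for $1<r<2$.
- Sparsity is measured on $\sqrt\Lambda$, and the frames are defined in the Fourier domain. We prove no risk bound for the Radon-based algorithms of [1].
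- The constants are not optimized, and practical values of $\tau$ and $\sigma$ remain to be calibrated.

Whether the full bound (1) is attainable in polynomial time for curvelets is left open.

## APPENDIX

In parts A and B, the constants in $\lesssim$ depend only on $D$.

### A. Two lemmas

The first lemma shows that a polynomial can be both small and rapidly varying only on a thin set, however large its coefficients are. This is what permits arbitrarily small $p$.

**Lemma 1 (Polynomials on cells)** *Let $q$ be a real polynomial of degree less than $D$, and let $R$ be a square of $w\times w$ pixels.*

*(a) We have $\max_R|q|\le C_0\operatorname{mean}_R|q|$, where $C_0\ge1$ depends only on $D$.*

*(b) Let $P$ average over a partition of $R$ into squares of side $h$. For every $A>0$,*

$$\operatorname{mean}_R\big[\mathbf 1_{\{|q|\le A\}}\min(|q-Pq|,A)\big]\lesssim Ah/w.$$

*Proof:* Part (a) is trivial for bounded $w$. Otherwise, let $\mu$ be the maximum of $|q|$ on the convex hull of $R$. Markov's polynomial inequality bounds both partial derivatives there by $2D^2\mu/(w-1)$. Hence $|q|\ge\mu/2$ on a fixed fraction of the pixels.

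For (b), let $\bar q$ be $q$ clipped to $[-2A,2A]$. Take a pixel $i$ with $|q(i)|\le A$, in a small square $R'$, and put $o=\max_{R'}|q-q(i)|$. By (a), $|q-q(i)|\ge o/(2C_0)$ on a fraction at least $1/(2C_0)$ of $R'$. Therefore

$$\min(|q-Pq|(i),A)\le\min(o,A)\lesssim\operatorname{mean}_{R'}|\bar q-\bar q(i)|.$$

Join pairs of pixels along a row and then a column. This shows that the sum of the last expression over $i\in R'$ is at most $h$ times the total variation of $\bar q$ along the rows and columns of $R'$.

On each row or column of $R$, the function $\bar q$ has at most $D$ monotone pieces, so its variation is at most $4AD$. Summing over all $R'$ gives at most $8ADwh$. Divide by $w^2$. ∎

The second lemma is a decomposition in the spirit of Calderón and Zygmund [17].

**Lemma 2 (Splitting a thinly supported bias)** *Assume (R2). Let $\delta_1,\dots,\delta_J$ be images and $U_1,\dots,U_J$ be sets of pixels. Suppose that, for all $l$,*

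$$\|\delta_l\|_\infty\le GA_l,\qquad P_l\sum_{j\le l}|\delta_j|\le GA_l\quad\text{outside }U_l.$$

*Then $\sum_j\delta_j=r'+r''$, where*

$$\|Wr'\|_\infty\le3G\kappa\sqrt L,\qquad\|r''\|^2\lesssim G^2\Big(L+\sum_lA_l^2|U_l|\Big).$$

*Proof:* Set $\bar k_0=0$ and $k_l=\bar k_{l-1}+\delta_l$. Let $\bar k_l$ be $P_lk_l$ clipped to $[-GA_l,GA_l]$. Then $|k_l|\le3GA_l$. Since $P_lP_{l-1}=P_l$, induction gives

$$|\bar k_l|\le|P_lk_l|\le P_l\sum_{j\le l}|\delta_j|.$$

Clipping therefore occurs only on $U_l$. Telescoping gives $\sum_j\delta_j=r'+r''$ with

$$r'=\sum_l(I-P_l)k_l,\qquad r''=\bar k_J+\sum_l(P_lk_l-\bar k_l).$$

The bound on $Wr'$ follows from (R2), since $P_l$ is self-adjoint. The $A_l$ are geometric, so $|r''|\le GA_J+6G\max_lA_l\mathbf 1_{U_l}$. Finally, $nA_J^2=L$. ∎

### B. Proof of Theorem 1

Fix $b\ge0$, put $c=Wb$, and let $K$ be the expression in braces in (5). Note that $J+1\lesssim L$. It suffices to prove $\mathbb E\|\hat f-a\|^2\lesssim\kappa^4LK$.

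*1) Comparison point.* Define

$$S=\{\gamma:|c_\gamma|\ge1\},\qquad y=\sum_{\gamma\in S}c_\gamma\psi_\gamma,\qquad z=b-y,\qquad s^*_\gamma=|c_\gamma|^p\mathbf 1_S(\gamma).$$

Each of $|S|$, $\|s^*\|_1$, $\|c_{S^c}\|_1$ and $\|z\|^2$ is at most $K$. Put

$$t_j=\sum_\gamma s_\gamma^*m_{\gamma,j},\qquad u_j^*=P_jb+2A_jt_j\ge0,\qquad\zeta_j=|a-b|+|z|+P_j|z|.$$

By (R3) and the contractivity of $P_j$,

$$\sum_jA_j^2\|t_j\|_1\le\kappa LK,\qquad\sum_j\|\zeta_j\|^2\lesssim LK.\tag{7}$$

At a pixel where $t_j<1$, every $\gamma\in S$ has $m_{\gamma,j}<1$. There $2^j\varepsilon_j(y)\le\sum_S|c_\gamma|m_{\gamma,j}^{1/p}\le t_j^{1/p}$. Consequently,

$$\varepsilon_j(y)\le A_jt_j\quad\text{wherever }t_j<1.\tag{8}$$

*2) Exceptional counts.* Suppose that $j\ge1$ and $u_j^*<2A_j$ at some pixel. There $t_j<1$ and $P_jb<2A_j$. Lemma 1(a), (8) and $b\ge0$ give

$$|\Pi_jy|\le C_0P_j|\Pi_jy|\le C_0(P_jb+P_j|z|+A_j).$$

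Set $H=3C_0+1$. Using (8) again,

$$a\le HA_j+C_0\zeta_j\quad\text{wherever }u_j^*<2A_j.\tag{9}$$

Call a pair $(i,j)$ *exceptional* if $g_j'(u_j^*(i))>0$ and $a_i>2H\max(u_j^*(i),A_j)$. Every exceptional pair satisfies $a_i\le2C_0\zeta_j(i)$. This follows from (9) when $j\ge1$, and from $u_0^*=b$ when $j=0$. Let $\mathcal N$ be the sum of $X_i$ over the exceptional pairs. By (7),

$$\mathbb E\,\mathcal N\lesssim LK.\tag{10}$$

Define deterministic weights by $\varphi_j(i)=0$ on exceptional pairs and $\varphi_j(i)=g_j'(u_j^*(i))$ otherwise. Then $\varphi_0\le1/A_0$ and $a\varphi_0\le2H$, while $2A_j\varphi_j\le\mathbf 1_{\{a\le4HA_j\}}$ for $j\ge1$. Summing a geometric series gives

$$a\sum_{j\ge0}\varphi_j\lesssim1,\qquad a^2\varphi_j\lesssim A_j\quad(j\ge1).\tag{11}$$

*3) Noise.* Put $k_\gamma=\sum_j\varphi_jP_j\psi_\gamma$, and define

$$Z_\gamma=\langle X-a^2,k_\gamma\rangle,\qquad Y_\gamma=\sum_{j\ge1}\langle X,2A_j\varphi_jm_{\gamma,j}\rangle\ge0.$$

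By (R1), $\|k_\gamma\|_\infty\le\kappa/\sqrt L$. Also,

$$|k_\gamma|\le|\psi_\gamma|\sum_j\varphi_j+\sum_{j\ge1}\varphi_j|\psi_\gamma-P_j\psi_\gamma|.$$

Multiply this by $a^2|k_\gamma|$ and sum over pixels. From (11), (R2) and $\|\psi_\gamma\|\le1$, we get $\|ak_\gamma\|^2\lesssim\|ak_\gamma\|+\kappa^2$. Thus $\operatorname{Var}Z_\gamma=\|ak_\gamma\|^2\lesssim\kappa^2$. Bernstein's inequality for Poisson sums gives, with probability at least $1-2e^{-L}$,

$$|Z_\gamma|\le\sqrt{2L\operatorname{Var}Z_\gamma}+L\|k_\gamma\|_\infty/3\lesssim\kappa\sqrt L.$$

Only pixels with $a_i\le4HA_1$ contribute to $Y_\gamma$. For such a pixel, let $l\le J$ be the largest index with $a_i\le4HA_l$, and write $m_j=m_{\gamma,j}(i)\in[0,1]$. Telescoping the exponential and using $e<4$,

$$a_i^2\big(e^{m_1+\dots+m_l}-1\big)\le2a_i^2\sum_{j=1}^lm_je^{l-j}\le32H^2\sum_{j=1}^lA_j^2m_j.$$

The Poisson moment generating function and (R3) now give $\log\mathbb Ee^{Y_\gamma}\lesssim\kappa L$. Hence there is an event $\Omega$, with $\Pr(\Omega^c)\le3Me^{-L}$, on which

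$$\max_\gamma|Z_\gamma|\lesssim\kappa\sqrt L,\qquad\max_\gamma Y_\gamma\lesssim\kappa L.$$

*4) Bias.* We claim that, for every $v\in\mathbb R^n$,

$$\Big|\sum_j\langle a^2\varphi_j,P_jv\rangle-\langle b,v\rangle\Big|\lesssim\kappa^2\sqrt L\,\|Wv\|_1+(\kappa^3LK)^{1/2}\|v\|.\tag{12}$$

Expand $v$ in the frame. By (11) and (R2), replacing every $P_jv$ by $v$ changes the sum by $O(\kappa\sqrt L\,\|Wv\|_1)$. Set $\delta_j=a^2(\varphi_j-g_j'(a))$. By (3),

$$\sum_ja^2\varphi_j-b=\Big(\frac{a^2}{\max(a,A_J)}-b\Big)+\delta_0+\sum_{j\ge1}\delta_j.$$

The first term has modulus at most $A_J+|a-b|$. For $\delta_0$, a nonexceptional pair gives

$$|\delta_0|\le\frac{a^2|a-b|}{\max(a,A_0)\max(b,A_0)}\le2H|a-b|,$$

and an exceptional pair gives $|\delta_0|=a\le2|a-b|$. The first two terms therefore have squared norm $O(LK)$.

For $j\ge1$, let $\pi_j=(a/A_j)\mathbf 1_{\{a\le4HA_j\}}$, so that $\sum_j\pi_j\le8H$ pixelwise. Both $\varphi_j$ and $g_j'(a)$ lie in $[0,1/(2A_j)]$ and vanish when $a>4HA_j$. If $|a-u_j^*|\le A_j$, the pair is not exceptional and the Lipschitz bound on $g_j'$ applies. Hence

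$$|\delta_j|\lesssim\pi_j\min(|a-u_j^*|,A_j).$$

We have $|a-u_j^*|\le\zeta_j+2A_jt_j+|y-P_jy|$. Moreover, $\pi_j\ne0$ and $|y|>5HA_j$ together force $\zeta_j\ge A_j$. We can thus write $\delta_j=\delta_j'+\delta_j''$, with

$$|\delta_j'|\lesssim\pi_j\big(\zeta_j+A_j\min(t_j,1)\big),\qquad|\delta_j''|\lesssim\pi_j\eta_j,$$

where $\eta_j=\mathbf 1_{\{|y|\le5HA_j\}}\min(|y-P_jy|,A_j)$. Cauchy–Schwarz in $j$ and (7) give $\|\sum_j\delta_j'\|^2\lesssim\kappa LK$.

The terms $\delta_j''$ come from narrow dark valleys of $y$, and we treat them by Lemma 2. Let $U_l$ be the union of the $l$-cells on which $t_l\ge1$ everywhere. Then $|U_l|\le\|t_l\|_1$. On any other $l$-cell $R$, write $y=q+\rho$ with $q=\Pi_ly$. By (8), $(\operatorname{mean}_R|\rho|^{3/2})^{2/3}\le A_l$. For $j\le l$, we have on $R$

$$\eta_j\le|\rho|+P_j|\rho|+\mathbf 1_{\{|q|\le6HA_j\}}\min(|q-P_jq|,A_j).$$

Indeed, this is trivial where $|\rho|\ge A_j$, and elsewhere it is the triangle inequality.

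Doob's maximal inequality in $L^{3/2}$ gives $\operatorname{mean}_R\max_{0\le j\le l}P_j|\rho|\le3A_l$. The last term in the bound on $\eta_j$ vanishes if $w_j=1$, and otherwise Lemma 1(b) applies to it. Using $\sum_j\pi_j\lesssim1$ and (R4),

$$\operatorname{mean}_R\sum_{j\le l}|\delta_j''|\lesssim A_l+\sum_{j\le l,\ w_j>1}A_j\frac{w_j}{w_l}\lesssim\kappa A_l.$$

Also $\|\delta_j''\|_\infty\lesssim A_j$. Lemma 2 applies with $G\lesssim\kappa$. Together with (7), it gives $\sum_j\delta_j''=r'+r''$ with $\|Wr'\|_\infty\lesssim\kappa^2\sqrt L$ and $\|r''\|^2\lesssim\kappa^3LK$. Since $\langle r',v\rangle=\langle Wr',Wv\rangle$, this proves (12).

*5) Conclusion.* Put $v=\hat f-b$, $d=Wv$ and $\hat u_j=u_j(\hat f,\hat s)$. First-order optimality in (4), tested against $(b,s^*)$, gives

$$\langle\hat f,v\rangle\le\sum_j\big\langle X,g_j'(\hat u_j)(\hat u_j-u_j^*)\big\rangle+\tau\big(\|c\|_1-\|c+d\|_1\big)+\sigma\big(\|s^*\|_1-\|\hat s\|_1\big).$$

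On a nonexceptional pair, concavity gives $g_j'(\hat u_j)(\hat u_j-u_j^*)\le\varphi_j(\hat u_j-u_j^*)$. On an exceptional pair, the same quantity is at most $1$, by (3) and $u_j^*\ge0$. The first sum is therefore at most

$$\mathcal N+\sum_\gamma d_\gamma Z_\gamma+\sum_j\langle a^2\varphi_j,P_jv\rangle+\sum_\gamma\hat s_\gamma Y_\gamma.$$

Subtract $\langle b,v\rangle$ and apply (12). If $C_*$ is large enough, then on $\Omega$

$$\|v\|^2\le C(\kappa^3LK)^{1/2}\|v\|+\tfrac\tau2\|d\|_1+\tau\big(\|c\|_1-\|c+d\|_1\big)+\sigma K+\mathcal N.$$

As in the usual Lasso argument [18], the two terms involving $\tau$ sum to at most

$$2\tau\|d_S\|_1+2\tau\|c_{S^c}\|_1\le2\tau\sqrt K\,\|v\|+2\tau K.$$

Hence $\|v\|^2\lesssim\kappa^4LK+\mathcal N$ on $\Omega$. By (10), $\mathbb E[\|\hat f-a\|^2\mathbf 1_\Omega]\lesssim\kappa^4LK$.

Finally, testing optimality against $(0,0)$ and using (3) gives, for all data,

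$$\|\hat f\|^2+\tau\|W\hat f\|_1+\sigma\|\hat s\|_1\le(J+1)\sum_iX_i.\tag{13}$$

Since $\mathbb E(\sum_iX_i)^2\le(1+T)^2$, Cauchy–Schwarz yields

$$\mathbb E[\|\hat f-a\|^2\mathbf 1_{\Omega^c}]\lesssim(J+1)(1+T)(Me^{-L})^{1/2}\lesssim L.\qquad∎$$

### C. Proof of Theorem 2

If $w_j>1$ and $j\le l$, then $w_j/w_l\le2\cdot2^{-2(l-j)/\beta}$. This gives (R4). A constant atom has modulus at most $1/N$, so it satisfies (R1)–(R3) with constant $2$.

The left sides of (R1)–(R3) are subadditive in the atom. It therefore suffices to treat one packet $\psi$, generated by $\Psi$. Extend the cells periodically to $\mathbb Z^2$. By subadditivity again, in (R2) and (R3) we may replace $\psi$ by $\Psi$ and sum over $\mathbb Z^2$.

Put $E(x)=(1+|B^{-1}(x-x_0)|)^{-10/p}$. Definition 2 gives

$$|\partial^\alpha\Psi|\lesssim V^{-1/2}w^{-|\alpha|}E\quad(|\alpha|\le D),\qquad\sum_{\mathbb Z^2}E^p\lesssim V,\qquad\sup_x\sum_{k\in\mathbb Z^2}E(x+Nk)\lesssim1.$$

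Set $\theta_j=2^j/\sqrt V$, so that $w_j\asymp\max(1,w\theta_j^{2/\beta})$. We bound the $j$-th terms of the three sums.

*1) Case $\theta_j\le1$.* Here $w_j\le w$, and $E$ varies by a bounded factor on each $j$-cell. The term in (R1) is $O(\theta_j)$. The other two terms vanish if $w_j=1$. Otherwise, Taylor's formula gives

$$|\Psi-P_j\Psi|\lesssim(w_j/w)V^{-1/2}E,\qquad\varepsilon_j(\Psi)\lesssim(w_j/w)^DV^{-1/2}E.$$

The second estimate uses $|\Pi_jf|\lesssim P_j|f|$, which follows by applying Lemma 1(a) to an orthonormal polynomial basis on each cell.

The terms in (R2) and (R3) are thus $O(\theta_j^{2/\beta-1})$ and $O(\theta_j^{\,p(1+2D/\beta)-2})$. The last exponent is at least $1$ when $D\ge3/p$, and equals $2/\beta-1$ when $p=D=1$.

*2) Case $\theta_j>1$.* The term in (R2) is at most $2^{1-j}\|\Psi\|_1\lesssim\theta_j^{-1}$.

For (R1), write $\Psi=\Delta_1\Psi_1+\Delta_2\Psi_2$, where $\Delta_1,\Delta_2$ are the unit forward differences and

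$$\widehat\Psi_k(\xi)=\widehat\Psi(\xi)\,\frac{e^{-\mathrm i\xi_k}-1}{|e^{\mathrm i\xi_1}-1|^2+|e^{\mathrm i\xi_2}-1|^2}.$$

On the support of $\widehat\Psi$, the derivatives of order $m$ of this multiplier are $O(w^{1+m})$. Since $h_1\gtrsim w$, it follows that $|\Psi_k|\lesssim wV^{-1/2}E$. After periodization, the sum of $\psi$ over a cell telescopes to its boundary. Hence $\|P_j\psi\|_\infty\lesssim(w/w_j)V^{-1/2}$, and the term in (R1) is $O(\theta_j^{1-2/\beta})$.

For (R3), we use

$$m_{\gamma,j}\lesssim\theta_j^p\big(E^p+(P_jE^{3/2})^\vartheta\big),\qquad\vartheta=2p/3.$$

The first part contributes $O(\theta_j^{p-2})$. For the second, let $B_j=B+w_jI$. Then

$$\det B_j\lesssim V+h_2w_j+w_j^2\lesssim4^j.$$

Here $h_2w_j\lesssim V\theta_j^{2/\beta}\le4^j$ because $\beta\ge1$, and $w_j^2\le N^2(w_j/N)^\beta\lesssim4^j$ because $\beta\le2$.

The weight $F(x)=1+|B_j^{-1}(x-x_0)|$ varies by a bounded factor on each $j$-cell, and is at most $1+|B^{-1}(x-x_0)|$. Therefore $\sum F^{3/\vartheta}P_jE^{3/2}\lesssim V$. By Hölder's inequality,

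$$\sum(P_jE^{3/2})^\vartheta\le\Big(\sum F^{3/\vartheta}P_jE^{3/2}\Big)^\vartheta\Big(\sum F^{-3/(1-\vartheta)}\Big)^{1-\vartheta}\lesssim V^\vartheta4^{j(1-\vartheta)}.$$

The term in (R3) is thus $O(\theta_j^{p-2\vartheta})=O(\theta_j^{-p/3})$.

The $\theta_j$ form a geometric sequence. All these bounds sum to $O(1)$ if $\beta<2$, and to $O(J)$ if $\beta=2$. ∎

### D. Proof of Corollary 1

On $\mathcal B_r(k)$ we have $\sum_i\lambda_i=\|Wa\|^2\le k^{2/r}\le T$. Also $\omega_p(c)\le|c|^r$, and $L=O(\log n)$. Theorems 1 and 2 with $b=a$ give the upper bound.

For the lower bound, let $q$ be the largest power of two not exceeding $\min(\sqrt k,N/4)$, so that $q^2\ge k/16$. Consider the product of two Fejér kernels

$$\Big(\frac{\sin(\pi qx/N)}{q\sin(\pi x/N)}\Big)^2,$$

and let $\phi_1,\dots,\phi_{q^2}$ be its translates to the lattice $(N/q)\mathbb Z^2$. These functions are nonnegative and sum to $1$. Each equals $1$ at its own lattice point and $0$ at the others. For $\epsilon\in\{0,1\}^{q^2}$ and $c_0\le1$, put

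$$a_\epsilon=c_0\frac qN\sum_l\epsilon_l\phi_l.$$

Then $\|a_\epsilon\|\le c_0q$. The frequencies of $a_\epsilon$ lie in $(-2\pi q/N,2\pi q/N)^2$, so it has $O(q^2)$ nonzero frame coefficients. Hölder's inequality gives $\|Wa_\epsilon\|_r^r\le Cc_0^pq^2$, which is at most $k$ for small $c_0$.

Sampling on the lattice identifies at most four frequencies at a time. Plancherel's identity therefore gives

$$\|a_\epsilon-a_{\epsilon'}\|^2\ge\tfrac14c_0^2\,\#\{l:\epsilon_l\ne\epsilon_l'\}.$$

If $\epsilon$ and $\epsilon'$ differ in one place, then $\|a_\epsilon-a_{\epsilon'}\|^2\le c_0^2$, because $\|\phi_l\|^2\le\|\phi_l\|_1=N^2/q^2$. The two Poisson laws then have Hellinger affinity at least $e^{-c_0^2/2}$. Assouad's lemma [11, Lemma 1] bounds the minimax risk below by $q^2c_0^2e^{-c_0^2}/64$. ∎

### E. Proof of Theorem 3

Put $b=\sum_\nu b_\nu$, $c=(W_\nu b_\nu)_\nu$ and $d=(W_\nu(\hat f_\nu-b_\nu))_\nu$. Let $K=1+\|a-b\|^2+\|c\|_1$. We follow part B, filtering each atom and each component by the averages of its own frame. Thus $v=\sum_\gamma d_\gamma\psi_\gamma$, and $P_jv$ stands for $\sum_\gamma d_\gamma P_j\psi_\gamma$.

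Split $b_\nu=y_\nu+z_\nu$ as in Step 1, and set

$$\zeta_j=|a-b|+\sum_\nu\big(|z_\nu|+P_j^{(\nu)}|z_\nu|\big).$$

Then (7) holds, with a constant depending on $Q$ in its second bound. Since $D=1$, we have $\Pi_j=P_j$. The proof of (8) now gives $\sum_\nu|y_\nu-P_j^{(\nu)}y_\nu|\le A_jt_j$ wherever $t_j<1$. This implies (9) directly, and also

$$\min(|a-u_j^*|,A_j)\le\zeta_j+3A_j\min(t_j,1).$$

The rest of Step 2 is unchanged. So is Step 3, which treats one atom at a time. In Step 4 we may take $\delta_j''=0$, so the left side of (12) is at most

$$C\kappa\sqrt L\,\|d\|_1+C_Q(\kappa LK)^{1/2}\|v\|.$$

In Step 5, use

$$\tfrac\tau2\|d\|_1+\tau\big(\|c\|_1-\|c+d\|_1\big)\le\tfrac32\tau\|c\|_1.$$

We obtain $\|v\|^2\le C_Q\kappa^2LK+2\mathcal N$ on $\Omega$. The bounds (10) and (13) complete the proof as before. ∎
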